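# Spirals and the Convergence of a Multivalued Proximal Point Algorithm in CAT(0) Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal point algorithm of Weng, Wu, and Chao for a convex function, a nonexpansive mapping, and a multivalued nonexpansive mapping. We keep their parameter conditions and their assumption that common solutions exist and are endpoints. We characterize the complete CAT(0) spaces in which the algorithm always converges strongly for compact values, and those in which it always Δ-converges to a solution for closed bounded values. The obstructions are two kinds of sequences, which we call spirals. Every spiral is shadowed, after a homothety, by an orbit that always selects a nearest point. In finite-dimensional cube complexes the two criteria say that no vertex link contains a ray or, respectively, a dominated ray. For single-valued mappings on square complexes, the exact obstruction to strong convergence is an induced ray. We also show that the published weak convergence statement for closed bounded values in Hilbert space holds only on locally compact domains.

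## 1. Introduction

An optimization method is useful when its iterates approach a solution. In spaces that are not locally compact, most convergence theorems give only a weak form of this property. It is natural to ask which spaces allow more, and in which spaces even the weak form can be lost.

A geodesic metric space $(X,d)$ is a CAT(0) space if distances in its geodesic triangles do not exceed the corresponding distances in Euclidean comparison triangles [1, 2]. Let $X$ be complete, and let $f:X\to(-\infty,\infty]$ be proper, convex, and lower semicontinuous. The proximal point algorithm minimizes $f$ by iterating the resolvents

$$J_\mu x=\operatorname*{argmin}_{y\in X}\Big[f(y)+\frac1{2\mu}d^2(y,x)\Big],\qquad \mu>0.$$

In Hilbert space, Rockafellar [3] proved weak convergence to a minimizer when one exists, and Güler [4] showed that strong convergence can fail. Genel and Lindenstrauss [5] and Hundal [6] found the same failure for averaged iterations and for alternating projections. Bačák [7] proved Δ-convergence in complete CAT(0) spaces, which gives strong convergence in locally compact ones. Finite length of gradient curves is known under total boundedness conditions on the local geometry [8, 9].

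Suantai and Phuengrattana [10] combined the resolvent with a single-valued nonexpansive mapping $T$ and a multivalued nonexpansive mapping $S$. Weng, Wu, and Chao [11] then introduced the iteration

$$w_n=J_{\lambda_n}x_n,\qquad p_n\in Sw_n,\qquad x_{n+1}=\alpha_nx_n\oplus\beta_np_n\oplus\gamma_nTp_n. \tag{1}$$

They assume that $\Omega=F(T)\cap F(S)\cap\operatorname{argmin}f$ is nonempty and that $Sq=\{q\}$ for $q\in\Omega$. Their Theorem 2 gives Δ-convergence when $S$ has compact convex values. Their Corollary 1 asserts weak convergence in Hilbert space for values that are merely closed and bounded.

This leaves two questions. When is the convergence strong? When can compactness of the values be dropped? We answer both by conditions on the space that are necessary and sufficient (Theorem 3). The main step is a construction, valid in every complete CAT(0) space, that turns a geometric obstruction into an orbit of (1) (Theorem 2). For finite-dimensional CAT(0) cube complexes the answers are combinatorial (Theorems 4 and 5):

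| Values of $S$ | Conclusion for all orbits | Holds exactly when no vertex link contains |
|---|---|---|
| compact, or compact convex | strong convergence | a ray |
| closed bounded, or closed bounded convex | Δ-convergence to a solution | a dominated ray |
| single points, with $\dim X\le2$ | strong convergence | an induced ray |

In particular, on a product of two infinite stars, (1) always converges strongly for single-valued $S$ but can fail to do so for compact convex values. We also show that Corollary 1 of [11] fails on every closed convex set that is not locally compact.

## 2. Preliminaries

Throughout, $X$ is a complete CAT(0) space. A closed convex subset is again such a space, so we take all mappings to be defined on $X$. For $t\in[0,1]$,

$$d^2((1-t)x\oplus ty,z)\le(1-t)d^2(x,z)+td^2(y,z)-t(1-t)d^2(x,y). \tag{2}$$

We use the following standard facts [1, 2]. The metric is jointly convex. For a nonempty closed convex set $C$, the function $\operatorname{dist}(\cdot,C)$ is convex, the projection $P_C$ is nonexpansive, and

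$$d^2(P_Cx,z)\le d^2(x,z)-\operatorname{dist}^2(x,C),\qquad z\in C. \tag{3}$$

The space $X$ is locally compact if and only if its closed bounded sets are compact.

Let $CB(X)$ be the family of nonempty closed bounded sets, with the Hausdorff distance $H$. A mapping $S:X\to CB(X)$ is nonexpansive if $H(Sx,Sy)\le d(x,y)$, and $F(S)=\{x:x\in Sx\}$. When a base point $p$ is understood, we write

$$|x|=d(x,p),\qquad s\cdot x=(1-s)p\oplus sx\quad(0\le s\le1).$$

Fix parameters with

$$0<a\le\alpha_n,\beta_n,\gamma_n\le b<1,\qquad\alpha_n+\beta_n+\gamma_n=1,\qquad\lambda_n\ge\lambda>0.$$

The combination in (1) means

$$x_{n+1}=(1-\gamma_n)\bar x_n\oplus\gamma_nTp_n,\qquad\bar x_n=\frac{\alpha_n}{1-\gamma_n}x_n\oplus\frac{\beta_n}{1-\gamma_n}p_n.$$

**Definition 1.** A triple $(f,T,S)$ is *admissible* if $f$ is proper, convex, and lower semicontinuous, $T:X\to X$ and $S:X\to CB(X)$ are nonexpansive, $\Omega\ne\emptyset$, and $Sq=\{q\}$ for all $q\in\Omega$. An *orbit* is a sequence generated by (1) for an admissible triple. It is a *nearest-point orbit* if $d(w_n,p_n)=\operatorname{dist}(w_n,Sw_n)$ for all $n$.

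**Definition 2** (see [12]). A bounded sequence *Δ-converges* to $p$ if $p$ is the asymptotic center of each of its subsequences.

Every bounded sequence has a Δ-convergent subsequence [12]. In Hilbert space, Δ-convergence is weak convergence.

**Definition 3.** A sequence $\{y_n\}$ is a *spiral with center $p$* if

(i) $d(y_n,p)\to r$ for some $r\in(0,\infty)$;

(ii) $d(y_n,y_{n+1})\to0$;

(iii) $\liminf_n\operatorname{dist}(x,[p,y_n])>0$ for every $x\ne p$.

The spiral is *balanced* if it Δ-converges to $p$, and *unbalanced* otherwise.

We sometimes describe a spiral by a continuous curve on $[0,\infty)$, to be sampled with steps tending to zero. Locally compact spaces contain no spirals. Neither do $\mathbb R$-trees, where (i) and (ii) force all late segments $[p,y_n]$ to share an initial segment.

**Lemma 1** (see [2]). *Each $J_\mu$ is nonexpansive, and $F(J_\mu)=\operatorname{argmin}f$. For a minimizer $q$,*

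$$d^2(J_\mu x,q)\le d^2(x,q)-d^2(x,J_\mu x).$$

*For $\mu\ge\lambda$, we have $J_\mu x=J_\lambda\big(\frac\lambda\mu x\oplus(1-\frac\lambda\mu)J_\mu x\big)$.*

The last identity gives $d(J_\mu x,J_\lambda x)\le(1-\lambda/\mu)d(x,J_\mu x)$, and hence

$$\frac\lambda\mu\, d(x,J_\mu x)\le d(x,J_\lambda x)\le2d(x,J_\mu x). \tag{4}$$

**Lemma 2.** *Let $\{y_n\}$ be bounded. Each of the following is equivalent to Δ-convergence to $p$:*

$$\liminf_n\,[d(y_n,x)-|y_n|]\ge0\quad\text{for all }x, \tag{5}$$

$$\liminf_n\,[d^2(y_n,x)-|y_n|^2]\ge|x|^2\quad\text{for all }x. \tag{6}$$

*Moreover:*

(i) *If $\{y_n\}$ Δ-converges to $p$, so does every sequence $z_n\in[p,y_n]$, and Definition 3(iii) holds.*

(ii) *For $s\in(0,1]$, the sequence $\{s\cdot y_n\}$ Δ-converges to $p$ if and only if $\{y_n\}$ does.*

(iii) *If $\{y_n\}$ Δ-converges to $p$ and $\limsup_n d(y_n,x)\le|x|$ for some $x$, then $y_n\to p$.*

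*Proof.* Criterion (5) follows from the definition by passing to subsequences on which both distances converge. Clearly (6) implies (5). For the converse, apply (5) to $t\cdot x$, use (2), divide by $t$, and let $t\to0$.

Assertions (i) and (ii) follow from the inequalities

$$d(z_n,x)-|z_n|\ge d(y_n,x)-|y_n|,\qquad d(s\cdot y_n,s\cdot x)-|s\cdot y_n|\le s\,[d(y_n,x)-|y_n|],$$

since a sequence that Δ-converges to $p$ has no other strong cluster point. Assertion (iii) follows from (6). ∎

By (3) and (5), Δ-convergence in a closed convex subset agrees with Δ-convergence in $X$. Thus a spiral in such a subset is a spiral of the same kind in $X$.

**Lemma 3.** *Let $U:X\to CB(X)$ be nonexpansive, and let $\{y_n\}$ be bounded with $\operatorname{dist}(y_n,Uy_n)\to0$.*

(i) *If $Up=\{p\}$ and $z_n\in[p,y_n]$, then $\operatorname{dist}(z_n,Uz_n)\to0$.*

(ii) *If $\{y_n\}$ Δ-converges to $q$ and $Uq$ is compact, then $q\in Uq$.*

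*Proof.* (i) Write $z_n=t_n\cdot y_n$. Choose $z_n'\in Uz_n$ with $d(z_n',y_n)\le(1-t_n)|y_n|+o(1)$. Since $Up=\{p\}$, we also have $|z_n'|\le t_n|y_n|$. Now (2) gives $d(z_n,z_n')\to0$.

(ii) This is the usual demiclosedness argument. Choose $q_n\in Uq$ with $d(q_n,y_n)\le d(q,y_n)+o(1)$. A subsequence converges to some $q'\in Uq$, and (6), with base point $q$, forces $q'=q$. ∎

## 3. Main Results

**Theorem 1.** *Every orbit either converges strongly to a point of $\Omega$ or is a spiral with center in $\Omega$. If $S$ has compact values, this spiral is balanced.*

*Proof.* We first recover the residual estimates of [11, Theorem 1] from (2) alone, because the three-point inequality with all cross terms used there fails in a tripod. For $q\in\Omega$,

$$d(Tp_n,q)\le d(p_n,q)\le H(Sw_n,Sq)\le d(w_n,q).$$

Two applications of (2), together with Lemma 1, give

$$d^2(x_{n+1},q)\le d^2(x_n,q)-a^2\big[d^2(x_n,w_n)+d^2(x_n,p_n)+d^2(\bar x_n,Tp_n)\big].$$

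So $\rho(q)=\lim_nd(x_n,q)$ exists, and the distances from $x_n$ to $w_n$, $p_n$, $Tp_n$, and $x_{n+1}$ tend to zero. By nonexpansiveness and (4),

$$\operatorname{dist}(x_n,Ux_n)\to0\qquad\text{for }U=S,\ T,\ J_\lambda. \tag{7}$$

The set $\Omega$ is closed, and it is convex by Lemma 3(i) applied to constant sequences. The function $\rho^2$ is continuous and, by (2), strongly convex. It therefore has a minimizer $p$ on $\Omega$. If $\rho(p)=0$, then $x_n\to p$.

Suppose that $\rho(p)>0$. If points $z_n\in[p,x_n]$ converge to $x$ along a subsequence, then $x\in\Omega$ by (7) and Lemma 3(i). Also $\rho(x)=\rho(p)-d(x,p)$, so $x=p$. Hence $\{x_n\}$ is a spiral with center $p$.

Finally, let $S$ have compact values, and let a subsequence Δ-converge to $q$. Lemma 3(ii) gives $q\in\Omega$, and (6) gives $\rho^2(p)\ge\rho^2(q)+d^2(p,q)$. Thus $q=p$, and the whole sequence Δ-converges to $p$. ∎

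The next theorem is the converse. It uses an idea familiar from [5, 6]: turning through many small angles costs only the sum of their squares. Here each turn is made by a separate branch of $S$, and the distance to the center determines which branch is nearest.

**Theorem 2.** *Let $\{y_k\}$ be a spiral with center $p$. There are a nonexpansive mapping $S:X\to CB(X)$ with $F(S)=Sp=\{p\}$ and a point $x_1$ such that the following hold for $f=0$ and $T=I$.*

(i) *The nearest-point iteration from $x_1$ is defined for all $n$, however ties are broken. For each resulting orbit there are $s\in(0,1)$ and a nondecreasing sequence of indices $k(n)$, taking all large integer values, such that*

$$d(x_n,s\cdot y_{k(n)})\to0. \tag{8}$$

(ii) *If the spiral is balanced, then $S$ has compact values.*

(iii) *The mapping $\widehat Sx=\overline{\operatorname{conv}}\,Sx$ is nonexpansive, and $F(\widehat S)=\widehat Sp=\{p\}$.*

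*Proof.* Put $c=1-b$ and $t_n=1-\alpha_n\ge c$. For $f=0$ and $T=I$, the iteration is $x_{n+1}=(1-t_n)x_n\oplus t_np_n$ with $p_n\in Sx_n$.

*Step 1: refining the spiral.* Rescale the metric so that $|y_k|\to2$. Divide each $[y_k,y_{k+1}]$ into $2^k$ equal parts, and project the division points, in order, onto the closed unit ball about $p$. After discarding finitely many, we obtain points $u_j$ with

$$|u_j|=1,\qquad\delta_j=d(u_j,u_{j+1}),\qquad\sum_j\delta_j^2<\frac c{40}.$$

If $u_j$ comes from $[y_{k_j},y_{k_j+1}]$, then $d(u_j,\frac12\cdot y_{k_j})\to0$. Hence the segments $\sigma_j=[p,u_j]$ satisfy

$$\liminf_j\operatorname{dist}(x,\sigma_j)>0\qquad(x\ne p). \tag{9}$$

If the spiral is balanced, then $\{u_j\}$ Δ-converges to $p$.

*Step 2: the branches.* Choose $e_j>0$ with $e_{j+1}\ge\delta_j^2$ and $\sum_je_j<c/40$. Put

$$r_1=\tfrac12,\qquad r_{j+1}=r_j-5e_j,\qquad r_*=\tfrac12-\tfrac c8,$$

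so that $r_j>r_*$ for all $j$. Choose $\eta_j>0$ so small that

$$\eta_j\le\min\{e_j,e_{j+1},e_{j+2}\},\qquad\exp(-e_j/\eta_j)\le c\eta_j/8.$$

Define recursively $\varepsilon_1=1$, $\mu_j=\varepsilon_j\eta_j$, and $\varepsilon_{j+1}=c\mu_j/8$. The sequence $\{\mu_j\}$ decreases, and $\varepsilon_j\to0$.

The function $E_j(x)=|x|+d(x,u_j)-1$ is convex and 2-Lipschitz, and it vanishes on $\sigma_j$. Consider the closed convex sets

$$C_j=\{x:E_j(x)\le e_j,\ |x|\le r_j\}.$$

For $x\in C_j$ and $t=|x|$, inequality (2) gives $d^2(x,t\cdot u_j)\le t(2(1-t)e_j+e_j^2)$. Hence

$$d(x,|x|\cdot u_j)\le\sqrt{e_j}\qquad(x\in C_j). \tag{10}$$

For $t\le\frac12$, it gives $d^2(t\cdot u_j,u_{j+1})\le(1-t)^2+t\delta_j^2\le(1-t+\delta_j^2/2)^2$. Hence

$$E_{j+1}\le e_{j+1}/2\quad\text{on }\sigma_j\cap C_j. \tag{11}$$

Define

$$h_jx=(1-\eta_j)\cdot P_{\sigma_j}x,\qquad g_jx=(1-\varepsilon_j)P_{C_j}x\oplus\varepsilon_jh_j(P_{C_j}x).$$

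Both mappings are nonexpansive and fix $p$. Since $h_j(C_j)\subset\sigma_j\cap C_j$, we have $g_j(X)\subset C_j$. Write

$$R_j(x)=d(x,g_jx),\qquad V_j(x)=d(x,u_j)+\operatorname{dist}(x,C_j),\qquad W_j(x)=\operatorname{dist}(x,\sigma_j\cap C_j).$$

By convexity of the metric and $\operatorname{diam}C_j\le1$, for all $x$ we have

$$|g_jx|\le(1-\mu_j)|P_{C_j}x|\le(1-\mu_j)|x|,\qquad R_j(x)\ge\mu_j|x|, \tag{12}$$

$$|x|-r_j\le\operatorname{dist}(x,C_j)\le R_j(x)\le\operatorname{dist}(x,C_j)+\varepsilon_j. \tag{13}$$

For $y=P_{C_j}x$, we have $d(y,u_j)\le V_j(x)$ and $d(h_jy,u_j)\le d(y,u_j)+\eta_j$. Also $W_j(y)\le W_j(x)$ and $W_j(h_jy)=0$. Therefore

$$V_j(g_jx)\le V_j(x)+\mu_j,\qquad W_j(g_jx)\le(1-\varepsilon_j)W_j(x). \tag{14}$$

*Step 3: the mapping.* Set

$$Sx=\{p\}\cup\{g_jx:j\ge1\}.$$

By (9) and (10), the sequence $\{g_jx\}_j$ has no cluster point other than $p$. So $Sx\in CB(X)$. The mapping $S$ is nonexpansive because every branch is, and (12) gives $F(S)=Sp=\{p\}$.

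If the spiral is balanced, then $\{g_jx\}_j$ Δ-converges to $p$ by (10) and Lemma 2(i). Since $R_j(x)\le|x|+\varepsilon_j$, Lemma 2(iii) gives $g_jx\to p$. This proves (ii).

Closed neighborhoods of convex sets are convex, so taking closed convex hulls does not increase $H$. For $x\ne p$, relations (3), (9), (10), and (12) give $\sup_j|g_jx|<|x|$. Thus $\widehat Sx$ lies in a ball about $p$ that misses $x$. This proves (iii).

*Step 4: the orbit.* Take $x_1=\frac12\cdot u_1$. By (12), $|x_n|$ is nonincreasing, so $|x_n|\le\frac12$. We construct times $1=n_1<n_2<\cdots$ such that $p_n=g_jx_n$ for $n_j\le n<n_{j+1}$ and

$$R_j(x_{n_j})\le\min\{e_j,e_{j+1}\},\qquad V_j(x_{n_j})\le1-r_j+3e_j, \tag{15}$$

$$R_j(x_{n_j+1})<r_*\mu_{j-1}\qquad(j\ge2). \tag{16}$$

For $j=1$, we have $R_1(x_1)=\mu_1/2$ and $V_1(x_1)=\frac12$, while $R_i(x_1)\ge5e_1$ for $i\ge2$. So $p_1=g_1x_1$ and (15) holds.

Suppose that $n_j$ has been reached, that $p_{n_j}=g_jx_{n_j}$, and that (15) and (16) hold. Consider $n\ge n_j$ such that all steps $n_j,\dots,n-1$ use $g_j$. Each such step satisfies

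$$R_j(x_{m+1})\le d(x_{m+1},g_jx_m)+d(x_m,x_{m+1})=R_j(x_m).$$

Put $\tau=\varepsilon_j\sum_{m=n_j}^{n-1}t_m$. Since $V_j$ and $W_j$ are convex, (14) and (15) give

$$W_j(x_n)\le\exp(-\tau),\qquad|x_n|\ge1-V_j(x_n)\ge r_j-3e_j-\tau\eta_j.$$

If $|x_n|\le r_{j+1}+e_j$, then $\tau\ge e_j/\eta_j$. Using (11), we obtain the implication

$$|x_n|\le r_{j+1}+e_j\quad\Longrightarrow\quad W_j(x_n)\le\frac{c\eta_j}8,\quad x_n\in C_j,\quad E_{j+1}(x_n)\le e_{j+1}. \tag{17}$$

We claim that if step $n$ also uses $g_j$, then $|x_n|>r_{j+1}$. This holds for $n=n_j$, where $\tau=0$. For $n>n_j$, the claim at $n-1$ and the bound $R_j(x_{n-1})\le e_{j+1}$ give

$$|x_n|>r_{j+1}-e_{j+1}>r_*. \tag{18}$$

If $|x_n|\le r_{j+1}$, then $x_n\in C_{j+1}$ by (17), and so

$$R_{j+1}(x_n)\le\varepsilon_{j+1}<r_*\mu_j\le R_j(x_n).$$

Then $g_jx_n$ is not a nearest point. This proves the claim. Note that (18) holds for $n>n_j$ whichever point is selected at step $n$.

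For $n>n_j$, we now compare the branches using (12), (13), (16), and (18):

- If $i<j$, then $R_i(x_n)\ge r_*\mu_{j-1}>R_j(x_n)$.
- If $i\ge j+2$, then $R_i(x_n)\ge|x_n|-r_{j+2}>4e_{j+1}>R_j(x_n)$.
- Also $d(x_n,p)>r_*>R_j(x_n)$.

Thus a nearest point of $Sx_n$ exists, and it is $g_jx_n$ or $g_{j+1}x_n$.

The branch $g_j$ cannot be used forever, since (12) would then give $|x_n|\to0$. Let $n=n_{j+1}$ be the first time after $n_j$ with $p_n\ne g_jx_n$. Then $p_n=g_{j+1}x_n$ and

$$|x_n|-r_{j+1}\le R_{j+1}(x_n)\le R_j(x_n)\le e_j.$$

So (17) applies, and it gives

$$R_{j+1}(x_n)\le R_j(x_n)=\varepsilon_jd(x_n,h_jx_n)\le\mu_j\Big(\frac12+\frac c8\Big)\le\min\{e_{j+1},e_{j+2}\}.$$

Together with (17) and (18), this yields

$$V_{j+1}(x_n)=1-|x_n|+E_{j+1}(x_n)+\operatorname{dist}(x_n,C_{j+1})\le1-r_{j+1}+3e_{j+1}.$$

Finally, since $p_n\in C_{j+1}$,

$$R_{j+1}(x_{n+1})\le(1-c)\operatorname{dist}(x_n,C_{j+1})+\varepsilon_{j+1}\le\mu_j\Big[(1-c)\Big(\frac12+\frac c8\Big)+\frac c8\Big]<r_*\mu_j.$$

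Hence (15) and (16) hold for $j+1$, and the induction is complete.

Now $|x_n|$ decreases to some $\ell\ge r_*$, and $\operatorname{dist}(x_n,C_j)\le e_j$ for $n_j\le n<n_{j+1}$. By (10), $d(x_n,\ell\cdot u_j)\to0$ for these pairs $n,j$. This is (8), with $s=\ell/2$ and $k(n)=k_j$. ∎

**Theorem 3.** *Let $X$ be a complete CAT(0) space.*

**(A)** *The following are equivalent:*

1. *$X$ contains no balanced spiral.*
2. *Every orbit for which $S$ has compact values converges strongly to a point of $\Omega$.*
3. *Statement 2 holds for nearest-point orbits with $f=0$, $T=I$, and $F(S)$ a single point.*

*If closed convex hulls of compact subsets of $X$ are compact, these are also equivalent to statement 2 restricted to compact convex values.*

**(B)** *The following are equivalent:*

1. *$X$ contains no unbalanced spiral.*
2. *Every orbit Δ-converges to a point of $\Omega$.*
3. *Statement 2 holds for nearest-point orbits with $f=0$, $T=I$, and $F(S)$ a single point.*
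4. *Statement 2 holds when $S$ has closed bounded convex values.*

*Proof.* In both parts, Theorem 1 gives $1\Rightarrow2$, and statement 2 implies its restricted forms.

For the converses, apply Theorem 2 to a spiral of the relevant kind, so that $\Omega=\{p\}$. By (8), the nearest-point orbit does not converge strongly to $p$. If the spiral is balanced, $S$ has compact values. If it is unbalanced, (8) and Lemma 2(ii) show that the orbit does not Δ-converge to $p$. The same sequence is an orbit for $\widehat S$, which gives the statements about convex values. ∎

**Corollary 1.** *Let $X$ be a nonempty closed convex subset of a real Hilbert space. Every orbit converges weakly to a point of $\Omega$ if and only if $X$ is locally compact. On $X=\ell_2$, there is a nearest-point orbit whose weak cluster points form a circle disjoint from $\Omega$.*

*Proof.* In the locally compact case there are no spirals, and Theorem 1 applies.

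Otherwise, after a translation, $0\in X$ and $X$ contains a weakly null sequence $\{z_n\}$ with $\|z_n\|\to R>0$. We may assume that $\langle z_n,z_{n+1}\rangle\to0$. The polygon through the $z_n$ is weakly null and eventually has norm at least $R/2$. Its radial projection to the sphere of radius $R/2$ gives a balanced spiral $\{y_n\}$ in $X$.

Fix $q\in X\setminus\{0\}$. If $t_n(q+y_n)$ converges strongly along a subsequence, with $t_n$ bounded, then $t_n\to0$ along it. Hence $\{(q+y_n)/2\}$ is a spiral with center $0$. It is unbalanced, so Theorem 3(B) applies.

In $\ell_2$, choose orthonormal vectors $q_1,q_2$ and a balanced spiral $\{y_n\}$ with center $0$ in their orthogonal complement. For the same reason,

$$y_n+\cos(\log n)\,q_1+\sin(\log n)\,q_2$$

is a spiral with center $0$. By (8), the weak cluster points of the corresponding orbit form a circle of radius $s$ about $0$, while $\Omega=\{0\}$. ∎

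**Corollary 2.** *If neither of the complete CAT(0) spaces $Y,Z$ is locally compact, then $Y\times Z$ contains spirals of both kinds. Thus each of the properties (A2) and (B2) holds on $Y\times Y$ if and only if $Y$ is locally compact.*

*Proof.* Take Δ-convergent subsequences of bounded separated sequences, and shorten them using Lemma 2(i). This gives sequences $\{y_n\}\subset Y$ and $\{z_n\}\subset Z$ that Δ-converge to $p$ and $q$, with $d(y_n,p)=d(z_n,q)=r>0$.

Join $(y_n,q)$ to $(p,z_n)$, and then to $(y_{n+1},q)$, by quarter circles about $(p,q)$ in the corresponding flat rectangles. By Lemma 2(i) and (6), this curve is a balanced spiral.

Now insert at each $(y_n,q)$ an excursion halfway along the quarter circle toward $(p,z_1)$ and back. On these excursions, the first coordinate lies on $[p,y_n]$ at distance at least $r/\sqrt2$ from $p$. So Definition 3(iii) still holds. The turning points have a fixed second coordinate $z\ne q$, and (5) fails at $(p,z)$. The new spiral is therefore unbalanced. ∎

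We turn to cube complexes. The *link graph* $L(p)$ of a vertex $p$ has the edges at $p$ as its vertices, two being adjacent when they span a square. A *ray* is a one-way infinite path without repeated vertices. It is *induced* if only its consecutive vertices are adjacent. It is *dominated* if some vertex $v^*$ outside it is joined to it by infinitely many paths that are disjoint except at $v^*$.

**Theorem 4.** *Let $X$ be a finite-dimensional CAT(0) cube complex.*

(i) *All orbits with compact values, or equivalently all orbits with compact convex values, converge strongly if and only if no link graph contains a ray. In that case all orbits converge strongly.*

(ii) *All orbits, or equivalently all orbits with convex values, Δ-converge to a point of $\Omega$ if and only if no link graph contains a dominated ray.*

*Proof.* The space $X$ is complete [1]. Every finite subset lies in a finite convex subcomplex [13, Section 2]. Since taking closed convex hulls does not increase $H$, compact sets have compact closed convex hulls. By Theorems 1 and 3, it remains to relate spirals to rays.

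*The local model.* Let $p$ lie in the interior of a $k$-cube $Q$. A small ball about $p$ is isometric to a ball about $0$ in $\mathbb R^k\times O(L)$ [1, I.7.39 and II.5.20]. Here $L$ is the graph induced, in the link of a vertex of $Q$, on the common neighbors of the $k$ edges of $Q$ at that vertex. The space $O(L)$ consists of the nonnegative functions on the vertices of $L$ that are supported on a clique, with the piecewise Euclidean path metric. Write $\mathbf e_v$ for the coordinate vectors.

The inclusion of this cone into $\mathbb R^k\oplus\ell_2(L)$ is nonexpansive, and it is isometric on each product of $\mathbb R^k$ with an orthant. Consequently,

$$\text{a bounded sequence in the cone Δ-converges to }0\iff\text{every coordinate tends to }0. \tag{19}$$

Indeed, $d^2(y_n,x)\ge\|y_n\|^2-2\langle y_n,x\rangle+\|x\|^2$ gives (6) when the coordinates tend to zero. Conversely, $y_n(v)\ge t>0$ implies $d^2(y_n,t\mathbf e_v)\le\|y_n\|^2-t^2$. The same argument, with signs, applies to the coordinates in $\mathbb R^k$.

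*From spirals to rays.* Let $\{y_n\}$ be a spiral with center $p$. By Lemma 2(ii), we may shrink it into the local model without changing its kind. For a finite set $K$ of vertices of $L$, let $y_n^K$ be the restriction of $y_n$ to $L-K$. Then $\liminf_n\|y_n^K\|>0$, since otherwise $\{y_n\}$ would have a convergent subsequence.

Since $\|y_n^K-y_{n+1}^K\|\to0$, consecutive supports eventually intersect. They are cliques, so they eventually lie in a single component $\Gamma(K)$ of $L-K$. Moreover, $K\subset K'$ implies $\Gamma(K')\subset\Gamma(K)$. Such a choice of components is a *direction* in the sense of Diestel and Kühn [14]. We extract the rays that we need directly.

Choose $v_1\in\Gamma(\emptyset)$. If $v_m\in\Gamma(\{v_1,\dots,v_{m-1}\})$, then $\Gamma(\{v_1,\dots,v_m\})$ is a component of that connected graph with $v_m$ removed. So it contains a neighbor $v_{m+1}$ of $v_m$. This produces a ray in $L$.

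Suppose that the spiral is unbalanced. If $k\ge1$, an edge of $Q$ dominates this ray in a vertex link. If $k=0$, then by (19) some vertex $v^*$ belongs to infinitely many supports. Hence $v^*$ has a neighbor in $\Gamma(K)$ for every finite $K\ni v^*$.

Start with $v_0\in\Gamma(\{v^*\})$ and $K_0=\{v^*,v_0\}$, so that $v_0$ has a neighbor in $\Gamma(K_0)$. Suppose that the path built so far lies in $K_m$ and ends at a vertex $v_m$ with a neighbor in $\Gamma(K_m)$. Choose a path $P$ in $\Gamma(K_m)$ from that neighbor to a neighbor of $v^*$, and put $K_{m+1}=K_m\cup P$. Some $v_{m+1}\in P$ has a neighbor in $\Gamma(K_{m+1})$. Extend the path along $P$ to $v_{m+1}$, and use the rest of $P$ to join $v_{m+1}$ to $v^*$. The result is a dominated ray.

*From rays to spirals.* Given a ray $v_1,v_2,\dots$ in $L(p)$ and a small $r>0$, join the points $r\mathbf e_{v_m}$ in order by quarter circles. By (19), this is a balanced spiral.

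Suppose that $v^*$ dominates the ray. We may assume that each joining path meets the ray only at its end. Along each one, insert an excursion to the neighbor $v$ of $v^*$, continue halfway from $r\mathbf e_v$ toward $r\mathbf e_{v^*}$, and return. Every point of the new curve has a coordinate at least $r/\sqrt2$ at a vertex other than $v^*$, and these vertices eventually leave every finite set. Thus Definition 3(iii) holds. The $v^*$-coordinate does not tend to zero, so the spiral is unbalanced. ∎

**Theorem 5.** *Let $X$ be a CAT(0) cube complex of dimension at most two. The following are equivalent:*

1. *No link graph contains an induced ray.*
2. *Every orbit with single-valued $S$ converges strongly.*
3. *Every orbit with $S=T=I$ and Lipschitz $f$ converges strongly.*

*Proof.* $1\Rightarrow2$. Suppose that an orbit with single-valued $S$ does not converge strongly. It is then a balanced spiral with some center $p$, and $|x_n|\to r>0$. By the proof of Theorem 4, the local graph $L$ contains a ray. So $p$ is a vertex, because $L$ has no edges when $k\ge1$. Also $L(p)$ has no triangles. Choose $s>0$ so that all $y_n=s\cdot x_n$ lie in the local model.

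First, every subsequence has a further subsequence $\{m_i\}$ with

$$d(x_{m_i},x_{m_l})\to2r\qquad(i,l\to\infty,\ i\ne l). \tag{20}$$

To see this, write $y_m=A_m\mathbf e_{v_m}+B_m\mathbf e_{v_m'}$ with $A_m\ge B_m\ge0$, and pass to limits $A>0$ and $B\ge0$. Suppose that $B>0$. By (19), we may take all the vertices involved to be distinct. By Ramsey's theorem, we may take the $v_m$ pairwise nonadjacent, and likewise the $v_m'$. For $m\ne n$, the mapping

$$y\mapsto\big(y(v_m)-y(v_n),\ y(v_m')-y(v_n')\big)\in\mathbb R^2$$

is nonexpansive on every orthant, and hence on the cone. Therefore

$$s\,d(x_m,x_n)\ge d(y_m,y_n)\ge2\sqrt{A^2+B^2}-o(1)=2sr-o(1).$$

If $B=0$, use only the first coordinate. This proves (20).

Next, the mapping $G_n$ that performs step $n$ of (1) is single-valued and nonexpansive. For fixed $n$, (4) and (7) give $d(G_nx_m,x_m)\to0$ as $m\to\infty$. Hence $\limsup_id(x_n,x_{m_i})$ is nonincreasing in $n$. By (20), it is at least $2r$. Since the original subsequence was arbitrary,

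$$\liminf_md(x_n,x_m)\ge2r\qquad\text{for every }n.$$

The triangle inequality now gives

$$\liminf_md(y_n,y_m)\ge2r-(1-s)(|x_n|+r),$$

and the right side tends to $2sr$.

Let $\xi_n$ be the direction of $y_n$ in the metric graph $L(p)$, whose edges have length $\pi/2$. By the cosine law in the cone, there is $N$ such that

$$\angle(\xi_n,\xi_{n+1})<\frac\pi8,\qquad\liminf_m\angle(\xi_n,\xi_m)>\frac{3\pi}4\qquad(n\ge N). \tag{21}$$

Join $\xi_N,\xi_{N+1},\dots$ by shortest paths, and let $Z$ be the set of vertices visited. The graph induced on $Z$ is connected. It is infinite, because by (19) the path eventually avoids each vertex and cannot stay in one edge.

Each vertex of $Z$ is within $\pi/8$ of some $\xi_n$ with $n\ge N$. Adjacent vertices near $\xi_n$ and $\xi_m$ force $\angle(\xi_n,\xi_m)\le3\pi/4$. By (21), the induced graph is therefore locally finite. König's lemma gives a geodesic ray in it, and this ray is induced in $L(p)$.

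The implication $2\Rightarrow3$ is immediate.

$3\Rightarrow1$. Suppose that $L(p)$ contains an induced ray, parametrized by arc length $\theta\ge0$. A path that leaves the ray and rejoins it at another vertex has length at least $\pi$. So, for small $r$, the points of the cone over the ray have polar coordinates $(t,\theta)$, $0\le t\le r$, and their distances are given by the cosine law with angle $\min\{\pi,|\theta-\theta'|\}$.

Put $\theta_j=\sum_{i=1}^j1/i$ for $j\ge0$. The sets

$$K_j=\{(t,\theta):0\le t\le r,\ \theta\ge\theta_j\}$$

are closed, convex, and decreasing, with intersection $\{p\}$. Let $z_0=(r,0)$ and $z_j=P_{K_j}z_{j-1}$. Then

$$|z_j|=r\prod_{i=1}^j\cos(1/i)\downarrow\ell>0.$$

We choose weights $\nu_j\in(0,2^{-j}]$ and times $1=n_1<n_2<\cdots$ inductively. Write $f_j=\sum_{i\le j}\nu_i\operatorname{dist}(\cdot,K_i)$ and $\tau_j=2^{-j}\ell/4$.

The resolvent of $\nu_j\operatorname{dist}(\cdot,K_j)$ with parameter $\lambda_n$ moves $z\in[z_{j-1},z_j]$ toward $z_j$ by $\min\{\lambda_n\nu_j,d(z,z_j)\}$. The resolvent of $f_j$ does the same, since its other terms are nonnegative and vanish on this segment. We can therefore choose $n_{j+1}$ so that steps $n_j,\dots,n_{j+1}-1$, applied with $f_j$ and $S=T=I$, move $z_{j-1}$ to within $\tau_j$ of $z_j$. We then require all later weights to satisfy

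$$\nu_i\sum_{n=n_j}^{n_{j+1}-1}\lambda_n\le2^{-i}\tau_j\qquad(i>j).$$

The limit $f=\lim_jf_j$ is convex and 1-Lipschitz, with unique minimizer $p$. Let $y$ and $y'$ be the images of one point under the resolvents of $f_j$ and $f$ with parameter $\mu$. Strong convexity of the two objectives gives

$$d^2(y,y')\le\mu\big[(f-f_j)(y)-(f-f_j)(y')\big],$$

so $d(y,y')\le\mu\sum_{i>j}\nu_i$. Since all steps are nonexpansive, the orbit for $f$ with $x_1=z_0$ satisfies

$$d(x_{n_{j+1}},z_j)\le2\sum_{i\le j}\tau_i\le\frac\ell2.$$

It does not converge to $p$, and so by Theorem 1 it does not converge strongly. ∎

**Remark 1.**

(i) Corollary 1 disproves [11, Corollary 1] as stated for closed bounded values. The Δ-convergence theorem of [11] for compact convex values is correct and follows from Theorem 1.

(ii) The three conditions on links are different. The complete bipartite graph $K_{\infty,\infty}$ contains a dominated ray but no induced ray. A graph that is itself a ray contains an induced ray but no dominated ray. Both occur as links in CAT(0) square complexes.

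(iii) The hypothesis on convex hulls in Theorem 3(A) is not automatic [15], and we do not know the criterion for compact convex values without it. The orbits that we use for $\widehat S$ need not be nearest-point orbits for $\widehat S$. Theorem 5 is proved only in dimension at most two.

## 4. Numerical Experiments

We illustrate the difference between Theorems 4 and 5 by an orbit given in closed form.

Let $Y$ consist of countably many unit segments glued at one end, and let $X=Y\times Y$, with central vertex $p$. Every link graph is complete bipartite. By Theorem 5, every orbit with single-valued $S$ converges strongly.

Choose a ray in $L(p)=K_{\infty,\infty}$, and use polar coordinates $(t,\theta)$, $t\le1$, in the corresponding chain of squares. Each sector of angle at most $\pi/2$ is flat and convex. Put

$$\rho_n=\frac{n+3}{2(n+1)},\qquad q_n=\frac{\rho_{n+1}}{\rho_n},\qquad\phi_n=\frac1{n+3},\qquad\theta_n=\sum_{m<n}\phi_m,\qquad\omega_n=2q_n\exp(\mathrm i\phi_n)-1.$$

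Since $q_n\ge5/6$ and $1-q_n>2\phi_n^2$,

$$\operatorname{Re}\omega_n-|\omega_n|^2=2\big[(1-q_n)(2q_n-1)-3q_n(1-\cos\phi_n)\big]>0.$$

Hence $\omega_n=\kappa_n\cos\psi_n\exp(\mathrm i\psi_n)$ with $0<\kappa_n<1$ and $0<\psi_n<\pi/2$. Let $u_n=(1,\theta_n+\psi_n)$ and

$$Sx=\overline{\operatorname{conv}}\big(\{p\}\cup\{\kappa_n\cdot P_{[p,u_n]}x:n\ge1\}\big).$$

By (19) and Lemma 2, $P_{[p,u_n]}x\to p$ for every $x$. So $S$ is nonexpansive, has compact convex values, and satisfies $F(S)=Sp=\{p\}$.

Take $f=0$, $T=I$, $\alpha_n=\frac12$, $\beta_n=\gamma_n=\frac14$, and $x_1=(1,0)$. Select $p_n=\kappa_n\cdot P_{[p,u_n]}x_n$. In a local complex coordinate, step $n$ multiplies by $(1+\omega_n)/2=q_n\exp(\mathrm i\phi_n)$. Therefore $x_n=(\rho_n,\theta_n)$.

**Table 1.** Values of the orbit, rounded to four decimals.

| $n$ | $d(x_n,p)$ | $\theta_n$ | $d(x_n,x_{n+1})$ |
|---|---|---|---|
| 1 | 1.0000 | 0.0000 | 0.2821 |
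| 10 | 0.5909 | 1.2699 | 0.0458 |
| 100 | 0.5099 | 3.3737 | 0.0050 |
| 1000 | 0.5010 | 5.6541 | 0.0005 |

**Remark 2.** This example satisfies all the hypotheses of [11, Theorem 2] in a bounded two-dimensional space. The steps tend to zero and the orbit Δ-converges to the unique solution, yet its distance from that solution tends to $1/2$.
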